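# Principal Components Asymptotically Solve the Factor-Structured Nearest Correlation Matrix Problem on Standard Random Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nearest correlation matrix with $p$-factor structure solves a nonconvex problem over a product of $m$ balls. We find its global minimum up to $o(m)$, uniformly in $p$, for three standard random ensembles: the `randcorr` test matrices, sample correlation matrices of Gaussian white noise with bounded weights and sample size proportional to $m$, and uniformly distributed correlation matrices. In each case an explicit principal component point attains the minimum to this accuracy. For `randcorr` the minimum is $m(1-p/m)^3/3+o(m)$. When the limiting spectrum is uniform, or Marchenko–Pastur with ratio at most one, and $p/m$ converges in $(0,1)$, every near-minimizer gives asymptotically the principal component fit and has only $o(m)$ active constraints. The main tool is a new inequality: free convolution never reduces the lower-tail spread of a compactly supported freely infinitely divisible law without negative jumps. With negative jumps, the principal component bound can exceed the minimum by an arbitrarily large factor.

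**Keywords.** Ball constraints, the nearest correlation matrix with factor structure, global optimality, principal components, random correlation matrix, free convolution

**AMS subject classification.** 90C26, 62H25, 60B20, 46L54

## 1 Introduction

This paper concerns the approximation of a given $m\times m$ correlation matrix $G$ by one with $p<m$ factors:

$$
\text{(NCF)}\quad\left\{\begin{array}{ll}\min\limits_{X\in\mathbb R^{m\times p}} & f(X):=\|G-(I+XX^T-\mathrm{Diag}(XX^T))\|_F^2\\ \text{s.t.} & \|X_i\|^2\le 1,\quad i=1,\dots,m,\end{array}\right.
$$

where $X_i$ is the $i$th row of $X$. We write $f_p^*$ for the global minimum. The numbers $1-\|X_i\|^2$ are the residual variances of the fitted model.

Efficient methods for NCF include the spectral projected gradient method [5], block relaxation and majorization [14], and the filter active-set algorithm FilterASM of Shen, Zhang and Yang [20]. Their convergence theory concerns stationary points. In [20], all four are run on random correlation matrices (test problem E1) with $m=1000$ and up to $500$ factors, and they return nearly the same objective value. This raises two questions. What is the global minimum on such data? And how much is gained by letting the $m$ residual variances differ? If a single common residual variance is fitted instead, the problem is solved by one eigendecomposition, as in probabilistic principal component analysis [22].

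Earlier work does not, to our knowledge, answer these questions. Minimum-rank decompositions into a positive semidefinite and a diagonal matrix are NP-hard in general [23]. Lower bounds for related factor analysis problems are obtained in [2, 8], by branch and bound or convex relaxation, one instance at a time. Classical results on the agreement of factors and principal components [1, 6, 19] assume common factors that dominate the noise. Here the data are pure noise, and $p$ may be proportional to $m$. The convex nearest correlation matrix problem, which has no factor constraint, is studied for random data in [11].

We show that for three standard ensembles, unequal residual variances gain nothing to leading order (Theorem 4.2 and Section 6.1). If $\mu$ is the limiting spectral law of $G$, then $f_p^*/m$ is asymptotically the unnormalized variance of the lowest $1-p/m$ fraction of $\mu$. For the uniform law and for Marchenko–Pastur laws with ratio at most one, we also determine the near-minimizers (Theorem 5.2). These conclusions do not follow from rotational symmetry alone: for other spectral laws, points with $p$ active constraints do far better than this formula (Proposition 6.1).

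The proof has two steps. Concentration of measure shows that the spectrum of $G-D$ is close to a free convolution simultaneously for all admissible diagonal matrices $D$. It remains to minimize a lower-tail variance of $\mu\boxplus\nu$ over all laws $\nu$. For uniform $\mu$, this is settled by a known density bound that follows from subordination [4, 24]. For Marchenko–Pastur laws and their weighted versions that bound is too weak. We prove instead that $\mu\boxplus\nu$ dominates $\mu$ in Jewitt's location-independent risk order [12] (Theorem 3.4). This inequality appears to be new. Its closest classical relatives are the monotonicity theorems of Efron [10] and of Lewis and Thompson [13] for log-concave densities.

Section 2 reduces NCF to eigenvalue estimates, and Section 3 proves the inequality for free convolution. Sections 4 and 5 treat the minimum and the minimizers, respectively. Section 6 gives the applications, a comparison with the values reported in [20], and the counterexample. Section 7 concludes.

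We use the following notation. The eigenvalues of a symmetric matrix $A$ are $\lambda_1(A)\le\dots\le\lambda_m(A)$, their empirical law is $\mu_A$, and $\mathrm{off}(A)=A-\mathrm{Diag}(A)$. The spectral norm is $\|\cdot\|$. The set of diagonal matrices with entries in $[0,1]$ is $\mathcal D$. For a probability law $\kappa$, we write $g_\kappa(z)=\int(z-x)^{-1}\kappa(dx)$ on the upper half-plane $\mathbb C^+$. All spectral laws below have compact support.

## 2 Eigenvalue bounds

### 2.1 The principal component point

Let $v_1,\dots,v_m$ be orthonormal eigenvectors of $G$, and define

$$
\bar\lambda=\frac1{m-p}\sum_{j\le m-p}\lambda_j(G),\qquad f_p^{\rm pc}=\sum_{j\le m-p}(\lambda_j(G)-\bar\lambda)^2 .
$$

The *principal component point* $X^{\rm pc}$ has the columns $(\lambda_j(G)-\bar\lambda)^{1/2}v_j$, $j>m-p$.

**Lemma 2.1.** *The point $X^{\rm pc}$ is feasible, and $f(X^{\rm pc})\le f_p^{\rm pc}$. For every feasible $X$, the matrix $D=I-\mathrm{Diag}(XX^T)$ belongs to $\mathcal D$, and*

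$$
f(X)=\|G-D-XX^T\|_F^2\ge\sum_{j\le m-p}\lambda_j(G-D)^2. \tag{2.1}
$$

**Proof** Put $Y=X^{\rm pc}(X^{\rm pc})^T$. Since $G\succeq0$, we have $Y\preceq G$, so $Y_{ii}\le1$. Moreover,

$$
f(X^{\rm pc})=\|\mathrm{off}(G-Y)\|_F^2\le\|G-\bar\lambda I-Y\|_F^2=f_p^{\rm pc}.
$$

The bound (2.1) follows from the Hoffman–Wielandt inequality, because the lowest $m-p$ eigenvalues of $XX^T$ vanish. □

### 2.2 The spread of the lower tail

Let $\kappa$ have distribution function $F_\kappa$ and left-continuous quantile function $Q_\kappa$. For $0<s<1$, define

$$
M_s(\kappa)=\frac1s\int_0^sQ_\kappa(v)\,dv,\qquad V_s(\kappa)=\int_0^s\big(Q_\kappa(v)-M_s(\kappa)\big)^2dv,
$$

$$
L_s(\kappa)=\int_0^s\big(Q_\kappa(s)-Q_\kappa(v)\big)dv=\int_{-\infty}^{Q_\kappa(s)}F_\kappa(x)\,dx .
$$

The definitions and differentiation almost everywhere give

$$
Q_\kappa(s)=M_s+\frac{L_s}{s},\qquad \frac{dM_s}{ds}=\frac{L_s}{s^2},\qquad V_s=\int_0^s\Big(\frac{L_v}{v}\Big)^2dv. \tag{2.2}
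$$

With $s=1-p/m$, Lemma 2.1 and the definition of $f_p^{\rm pc}$ give

$$
\frac{f_p^{\rm pc}}m=V_s(\mu_G),\qquad \frac{f(X)}m\ge V_s(\mu_{G-D})+sM_s(\mu_{G-D})^2. \tag{2.3}
$$

The distance $W(\kappa,\kappa')=\|Q_\kappa-Q_{\kappa'}\|_{L^2(0,1)}$ metrizes weak convergence of laws on a fixed compact interval. Since $V_s(\kappa)^{1/2}$ is the distance in $L^2(0,s)$ from $Q_\kappa$ to the constants,

$$
|V_s(\kappa)^{1/2}-V_s(\kappa')^{1/2}|\le W(\kappa,\kappa'). \tag{2.4}
$$

### 2.3 Free convolution

We recall some standard facts; see [18]. The free convolution $\mu\boxplus\nu$ is the law of the sum of two freely independent self-adjoint operators with laws $\mu$ and $\nu$. It is weakly continuous, and it adds $R$-transforms and hence variances.

Let $a\in\mathbb R$, $K>0$, and let $\sigma$ be a finite positive measure on $[-K,K]$. There is a freely infinitely divisible law with $R$-transform

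$$
R(w)=a+\int\frac{w}{1-\tau w}\,\sigma(d\tau). \tag{2.5}
$$

Its free cumulants of order $j\ge2$ are $\int\tau^{j-2}\sigma(d\tau)$. By its realization on the full Fock space [18, Lecture 13], its support lies within distance $K+2\sigma(\mathbb R)^{1/2}$ of $a$.

**Definition 2.1.** *The class $\mathcal P$ consists of the laws (2.5) without negative jumps, that is, with $\sigma$ supported in $[0,K]$ for some $K>0$.*

The class $\mathcal P$ contains the semicircle laws. It also contains the Marchenko–Pastur law $\mathrm{MP}_y$ of every ratio $y>0$, for which $a=1$, $\sigma=y\delta_y$ and $R(w)=1/(1-yw)$.

For arbitrary $\mu,\nu$ and $g=g_{\mu\boxplus\nu}$, the subordination theorem [4, 24] gives analytic maps $\omega_1,\omega_2:\mathbb C^+\to\mathbb C^+$ with

$$
g=g_\mu\circ\omega_1=g_\nu\circ\omega_2,\qquad \omega_1(z)+\omega_2(z)=z+1/g(z). \tag{2.6}
$$

When $\mu$ is given by (2.5), additivity of $R$-transforms and analytic continuation give

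$$
g(z)=g_\nu(\omega(z)),\qquad \omega(z)=z-R(g(z)),\qquad z\in\mathbb C^+. \tag{2.7}
$$

Put $J(w)=\int|1-\tau w|^{-2}\sigma(d\tau)$ and $B=\int|\omega-b|^{-2}\nu(db)$. Taking imaginary parts in (2.7), we obtain

$$
\operatorname{Im}\omega=\operatorname{Im}z-J(g)\operatorname{Im}g,\qquad -\operatorname{Im}g=B\operatorname{Im}\omega. \tag{2.8}
$$

In particular, $BJ(g)<1$ on $\mathbb C^+$. Also, $|g|^2\le B$ by the Cauchy–Schwarz inequality.

## 3 An inequality for free convolution

In this section we prove that $L_v(\mu\boxplus\nu)\ge L_v(\mu)$ for $\mu\in\mathcal P$. The three lemmas are proved under the following conditions, which are removed at the end by approximation:

**(R1)** $\sigma$ is supported in $[0,K]$ and dominates a positive multiple of Lebesgue measure on $[0,K]$;

**(R2)** $\nu=\nu_b=k^{-1}\sum_{i=1}^k\delta_{b_i}$ for some $b\in\mathbb R^k$.

We write $\kappa=\mu\boxplus\nu_b$ and $F=F_\kappa$, and denote the average over $i$ by $\langle\cdot\rangle$. Set

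$$
u_i=\frac1{\omega-b_i},\qquad r_i=\frac{|u_i|^2}{B}.
$$

Thus $g=\langle u\rangle$, $B=\langle|u|^2\rangle$ and $\langle r\rangle=1$. We begin with boundary values, using arguments of the kind developed in [3, 21].

**Lemma 3.1.** *The functions $g,\omega,u_i,r_i$ extend continuously in $(z,b)$ to $(\mathbb C^+\cup\mathbb R)\times\mathbb R^k$, and $g$ never takes a value in $[1/K,\infty)$. In particular, $\kappa$ has the continuous density $\rho=-\operatorname{Im}g/\pi$.*

**Proof** On $\mathbb C^+$, the values of $g$ lie in

$$
\mathcal K=\{w:\operatorname{Im}w\le0,\ |w|^2J(w)\le1\}.
$$

For $w\ne0$ we have $|w|^2J(w)=\int|1/w-\tau|^{-2}\sigma(d\tau)$. By Fatou's lemma and (R1), $\mathcal K$ is compact and disjoint from $[1/K,\infty)$. Hence $R$ is analytic near $\mathcal K$, and $J$ is continuous and positive there. The inequality $BJ(g)<1$ then bounds all the $u_i$.

Let $(z_n,b^n)\to(x,b)$ with $x$ real. Every limit point $g_1\in\mathcal K$ of the corresponding values of $g$ satisfies

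$$
g_1=\langle u^{(1)}\rangle,\qquad u_i^{(1)}=\frac1{x-R(g_1)-b_i},\qquad \langle|u^{(1)}|^2\rangle J(g_1)\le1 .
$$

Suppose that $g_2\in\mathcal K$ is a different solution. Subtracting the two equations gives

$$
1=\langle u^{(1)}u^{(2)}\rangle\int\frac{\sigma(d\tau)}{(1-\tau g_1)(1-\tau g_2)} .
$$

By the Cauchy–Schwarz inequality, the right side has modulus at most one. Equality forces $1-\tau g_1$ and $1-\tau\bar g_2$ to be proportional on $[0,K]$, so $g_1=\bar g_2$. Both points lie in the closed lower half-plane, so $g_1=g_2$, a contradiction. The limit therefore exists, which proves the lemma. □

**Lemma 3.2.** *The function $F$ is continuously differentiable in $(x,b)$, and*

$$
\frac{\partial F}{\partial b_i}=-\frac{r_i\rho}{k}. \tag{3.9}
$$

*If $\rho(x)=0$, then $kF(x)$ is an integer. Consequently, $\{\rho=0\}$ is a finite union of closed intervals, some of which may be points.*

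**Proof** On $\mathbb C^+$ we have $|R'(g)\langle u^2\rangle|\le J(g)B<1$. The implicit function theorem, applied to (2.7), shows that $g$ is smooth in $b$ there. Let $\Psi$ be the primitive of $wR'(w)$ on $\mathbb C\setminus[1/K,\infty)$ with $\Psi(0)=0$. Then

$$
\int\log(z-x)\,\kappa(dx)=\langle\log(\omega-b)\rangle+\Psi(g). \tag{3.10}
$$

Indeed, both sides have $z$-derivative $g$, and their difference vanishes at $i\infty$. The $b_i$-derivative of the right side is $-u_i/k$, because $\partial_{b_i}\omega=-R'(g)\partial_{b_i}g$.

As $z$ approaches a real $x$, the imaginary part of (3.10) tends to $\pi(1-F(x))$. By Lemma 3.1, its derivatives converge locally uniformly. On the real axis, $\operatorname{Im}u_i=-\pi\rho r_i$ by (2.8). This proves the first assertion.

If $\rho(x)=0$, then $g(x)\in(-\infty,1/K)$. Hence $\omega(x)$ and $\Psi(g(x))$ are real, and $\omega(x)\ne b_i$ because $u_i$ is finite. Now (3.10) gives

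$$
1-F(x)=k^{-1}\#\{i:b_i>\omega(x)\}.
$$

Finally, $\rho$ vanishes between any two points with the same value of $F$. So $\{\rho=0\}$ has at most $k+1$ components. □

For real $x$, define the continuous real function

$$
\beta(x)=\omega-\bar gJ(g)=x-a-\int\frac{2\operatorname{Re}g-\tau|g|^2}{|1-\tau g|^2}\,\sigma(d\tau). \tag{3.11}
$$

Where $\rho>0$, (2.8) gives $BJ(g)=1$. Since $\langle r/u\rangle=\bar g/B$, it follows that

$$
\beta=\langle rb\rangle\quad\text{on }\{\rho>0\}. \tag{3.12}
$$

The next lemma is the key step.

**Lemma 3.3.** *Suppose that the $b_i$ are not all equal, and that at some real $x_0$*

$$
(b_i-b_j)\big(r_i(x_0)-r_j(x_0)\big)\le0\quad\text{for all }i,j. \tag{3.13}
$$

*Then $\beta$ is strictly increasing on $(-\infty,x_0]$.*

**Proof** In the interior of $\{\rho=0\}$, the function $g$ is real analytic, with $g'<0$ and $g<1/K$. There,

$$
\omega'=1-R'(g)g'>1,\qquad \beta'=1-2g'\int\frac{\sigma(d\tau)}{(1-\tau g)^3}>1. \tag{3.14}
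$$

Now consider a point with $\rho>0$. Write $g=|g|e^{-i\alpha}$ with $0<\alpha<\pi$, and put

$$
\eta=\operatorname{Im}\omega>0,\qquad \chi=\langle u^2\rangle/B,\qquad \gamma=BR'(g).
$$

The $u_i$ lie in the open lower half-plane and do not all have the same argument, so $|\chi|<1$. Since $BJ(g)=1$, the number $\gamma$ is the average of $e^{-2i\psi}$, where $\psi=\arg(1-\tau g)$, under the probability measure $B|1-\tau g|^{-2}\sigma(d\tau)$. Because $\tau\ge0$,

$$
0\le\psi<\pi-\alpha. \tag{3.15}
$$

As $|\gamma\chi|<1$, the implicit function theorem applies to (2.7) and gives

$$
\omega'=\frac1{1-\gamma\chi},\qquad \operatorname{Re}\omega'>\frac12 .
$$

Together with (3.14) and Lemma 3.2, this shows that $\operatorname{Re}\omega$ is increasing on $\mathbb R$. Condition (3.13) says exactly that $\operatorname{Re}\omega(x_0)\le(b_i+b_j)/2$ whenever $b_i\ne b_j$. Therefore (3.13) holds at every $x\le x_0$.

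It remains to prove $\beta'(x)>0$ when $x\le x_0$ and $\rho(x)>0$. Put $\Gamma=\langle r(\beta-b)u\rangle$. Differentiating (3.12), with $(\log|u_i|^2)'=-2\operatorname{Re}(\omega'u_i)$, gives

$$
\beta'=2\operatorname{Re}(\omega'\Gamma)=\frac{2\operatorname{Re}\big(\bar\Gamma(1-\gamma\chi)\big)}{|1-\gamma\chi|^2}. \tag{3.16}
$$

We need two inequalities for $\Gamma$. First, $b_i$ and $|u_i|^2$ are oppositely ordered by (3.13). Chebyshev's sum inequality with weights $r_i/k$ yields

$$
\operatorname{Im}\Gamma=\eta\,\langle r(b-\beta)|u|^2\rangle\le0. \tag{3.17}
$$

Second, (3.11) shows that $\omega-\beta=\eta e^{i\alpha}/\sin\alpha$. We also have

$$
\Gamma=1-(\omega-\beta)\langle ru\rangle,\qquad \chi=\langle ru/\bar u\rangle=1-2i\eta\langle ru\rangle .
$$

Eliminating $\langle ru\rangle$ gives

$$
\chi=e^{-2i\alpha}+(1-e^{-2i\alpha})\Gamma=e^{-2i\alpha}\big(1+2i\sin\alpha\,e^{i\alpha}\Gamma\big). \tag{3.18}
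$$

Thus $|\chi|<1$ is equivalent to

$$
\operatorname{Im}(e^{i\alpha}\Gamma)>|\Gamma|^2\sin\alpha. \tag{3.19}
$$

Fix $\psi$ as in (3.15), and let $\varphi=\alpha+\psi\in(0,\pi)$. The identity

$$
e^{i\varphi}\sin\alpha=e^{i\alpha}\sin\varphi-\sin\psi,
$$

combined with (3.17) and (3.19), gives $\operatorname{Im}(e^{i\varphi}\Gamma)>|\Gamma|^2\sin\varphi$. Hence, by (3.18),

$$
\begin{aligned}
\operatorname{Re}\big(\bar\Gamma(1-e^{-2i\psi}\chi)\big)&=2\sin\varphi\,\operatorname{Im}(e^{i\varphi}\Gamma)-2|\Gamma|^2(\sin^2\varphi-\sin^2\psi)\\
&>2|\Gamma|^2\sin^2\psi\ \ge\ 0 .
\end{aligned}
$$

Averaging over $\psi$ and using (3.16), we obtain $\beta'>0$. The lemma now follows from (3.14), Lemma 3.2 and the continuity of $\beta$. □

Condition (3.13) need not hold for a general $b$. We show next that it holds at a minimizer, which yields the main result of this section.

**Theorem 3.4.** *Let $\mu$ belong to $\mathcal P$ or be the uniform law on $[0,2]$. For every compactly supported law $\nu$ and every $s\in(0,1)$,*

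$$
L_s(\mu\boxplus\nu)\ge L_s(\mu),\qquad V_s(\mu\boxplus\nu)\ge V_s(\mu).
$$

**Proof** By (2.2), it suffices to prove the first inequality.

Case (a): $\mu\in\mathcal P$. Assume first (R1), and fix $k$ and $v\in(0,1)$ with $kv\notin\mathbb Z$. Define

$$
T(x,b)=\int_{-\infty}^xF(t)\,dt,\qquad x(b)=Q_{\mu\boxplus\nu_b}(v),\qquad \ell(b)=T(x(b),b).
$$

Then $\ell(b)=L_v(\mu\boxplus\nu_b)$. By Lemma 3.2, $\rho(x(b))>0$, so $x(b)$ is continuously differentiable with $\partial x/\partial b_i=r_i(x(b))/k$. Consequently,

$$
\frac{\partial\ell}{\partial b_i}=\frac{v\,r_i(x(b))-w_i}{k},\qquad w_i:=-k\frac{\partial T}{\partial b_i}(x(b),b)=\int_{-\infty}^{x(b)}r_i\,d\kappa. \tag{3.20}
$$

The law $\kappa$ is that of $A+\sum_ib_iP_i$ in a tracial von Neumann algebra. Here $A$ has law $\mu$ and is free from the mutually orthogonal projections $P_i$, each of trace $1/k$. Thus $T(x,b)$ is the trace of $(x-A-\sum_ib_iP_i)_+$. For fixed $x$, it is convex and symmetric in $b$. Comparing $b$ with the vector obtained by exchanging $b_i$ and $b_j$ gives

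$$
(b_i-b_j)(w_i-w_j)\le0. \tag{3.21}
$$

Let $b$ minimize $\ell$ over a cube $[-C,C]^k$, and suppose that the $b_i$ are not all equal. The direction from $b$ toward the exchanged vector is feasible. First-order optimality, (3.20) and (3.21) give

$$
v(b_i-b_j)\big(r_i(x(b))-r_j(x(b))\big)\le(b_i-b_j)(w_i-w_j)\le0 .
$$

So (3.13) holds at $x_0=x(b)$. By (3.12), (3.20) and Lemma 3.3,

$$
b^T\nabla\ell(b)=v\beta(x_0)-\int_{-\infty}^{x_0}\beta\,d\kappa>0 .
$$

Then $-b$ is a feasible descent direction, a contradiction. Hence every minimizer has equal coordinates. For such $b$, the law $\kappa$ is a translate of $\mu$ and $\ell(b)=L_v(\mu)$. Since $C$ is arbitrary, $L_v(\mu\boxplus\nu_b)\ge L_v(\mu)$ for all $b$.

For general $\mu\in\mathcal P$ and $\nu$, add $\varepsilon$ times Lebesgue measure on $[0,K]$ to $\sigma$, and approximate $\nu$ weakly by laws (R2) on a fixed interval. As $\varepsilon\to0$ and $k\to\infty$, the supports stay bounded and the quantile functions converge outside a countable set. The inequality passes to the limit for all but countably many $v$. It then holds for all $v$ by left continuity.

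Case (b): $\mu$ is uniform on $[0,2]$. The number $-2\operatorname{Im}g_\mu(\omega)$ is the angle under which $[0,2]$ is seen from $\omega\in\mathbb C^+$, so it is less than $\pi$. By (2.6), $\mu\boxplus\nu$ has a density bounded by $1/2$. Hence $Q_{\mu\boxplus\nu}(s)-Q_{\mu\boxplus\nu}(v)\ge2(s-v)$ for $v<s$, and $L_s(\mu\boxplus\nu)\ge s^2=L_s(\mu)$. □

## 4 The global minimum

We now let $G=G_m$ be random correlation matrices with $m\to\infty$, under the following two assumptions.

**(A1)** We have $\|G-OU\Lambda U^TO^T\|\to0$ in probability. Here $U$ is Haar orthogonal, $\Lambda$ is diagonal and independent of $U$, and $O$ is a product of at most $m$ plane rotations, which may depend on $U$ and $\Lambda$. Moreover, $\mu_\Lambda$ converges weakly in probability to a deterministic law $\mu$, and $\mathbb P(\|\Lambda\|\le C_0)\to1$ for a constant $C_0$.

**(A2)** The law $\mu$ belongs to $\mathcal P$ or is uniform on $[0,2]$.

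The optimal residual variances depend on $G$, so we need asymptotic freeness uniformly over $\mathcal D$.

**Lemma 4.1.** *Under Assumption (A1),*

$$
\varepsilon_m:=\sup_{D\in\mathcal D}W(\mu_{G-D},\,\mu\boxplus\mu_{-D})\to0\quad\text{in probability.}
$$

**Proof** By passing to subsequences and conditioning, we may assume that $\Lambda$ is deterministic, $\|\Lambda\|\le C_0$ and $\mu_\Lambda\to\mu$. Changing the sign of a column of $U$ does not change $U\Lambda U^T$, so we may take $U$ to be Haar on $SO(m)$.

On a fixed compact interval, finitely many Lipschitz test functions control $W$ to any prescribed accuracy. It therefore suffices to show, for each $1$-Lipschitz $\phi$, that

$$
h_{O,D}(U)=\frac1m\operatorname{tr}\phi(U\Lambda U^T-O^TDO)-\int\phi\,d(\mu\boxplus\mu_{-D})
$$

tends to zero in probability, uniformly over all admissible $O$ and $D$.

For deterministic $O$ and $D$, the expectation $\mathbb Eh_{O,D}$ does not depend on $O$. Along any sequence for which $\mu_{-D}$ converges, it tends to zero by asymptotic freeness of Haar orthogonal conjugates [7]. By compactness, this convergence is uniform in $D$.

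By the Hoffman–Wielandt inequality, $h_{O,D}$ is $2C_0m^{-1/2}$-Lipschitz in the Frobenius norm. An $L$-Lipschitz function on $SO(m)$ deviates from its mean by more than $\varepsilon$ with probability at most $2\exp(-cm\varepsilon^2/L^2)$, where $c>0$ is absolute [16, Theorem 5.17]. Hence

$$
\mathbb P(|h_{O,D}-\mathbb Eh_{O,D}|>\varepsilon)\le2\exp\big(-cm^2\varepsilon^2/(4C_0^2)\big).
$$

Round the rotation angles to multiples of $\varepsilon/m$, and round the entries of $D$ down to multiples of $\varepsilon$. This changes $h_{O,D}$ by at most $4\varepsilon$. For fixed $\varepsilon$, there are $\exp(\mathcal O(m\log m))$ rounded pairs $(O,D)$, including the choices of planes. A union bound completes the proof. □

**Theorem 4.2.** *Suppose that Assumptions (A1)–(A2) hold. Then, in probability,*

$$
\max_{1\le p<m}\Big|\frac{f_p^*}{m}-V_{1-p/m}(\mu)\Big|\to0,\qquad \max_{1\le p<m}\frac{f_p^{\rm pc}-f_p^*}{m}\to0 .
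$$

*In particular, if $p/m\to\theta\in(0,1)$ and $V_{1-\theta}(\mu)>0$, then $f(X^{\rm pc})/f_p^*\to1$ in probability.*

**Proof** Let $s=1-p/m$. For every feasible $X$, (2.3), (2.4) and Theorem 3.4 give

$$
(f(X)/m)^{1/2}\ge V_s(\mu\boxplus\mu_{-D})^{1/2}-\varepsilon_m\ge V_s(\mu)^{1/2}-\varepsilon_m .
$$

Taking $D=0$ in the definition of $\varepsilon_m$ gives $(f_p^{\rm pc}/m)^{1/2}\le V_s(\mu)^{1/2}+\varepsilon_m$. Since $f_p^*\le f(X^{\rm pc})\le f_p^{\rm pc}$, and $V_s(\mu)$ is bounded and continuous in $s$, the assertions follow from Lemma 4.1. □

## 5 The minimizers and their active set

To identify the minimizers, we strengthen (A2) as follows.

**(A3)** The law $\mu$ is uniform on $[0,2]$, or $\mu=\mathrm{MP}_y$ with $0<y\le1$.

These laws are absolutely continuous and supported on an interval. Their densities are positive and real analytic in its interior.

**Lemma 5.1.** *Suppose that (A3) holds, $\nu$ has compact support, and $V_s(\mu\boxplus\nu)=V_s(\mu)$ for some $s\in(0,1)$. Then $\nu$ is a point mass.*

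**Proof** Put $\kappa=\mu\boxplus\nu$ and $g=g_\kappa$. By Theorem 3.4 and (2.2), $L_v(\kappa)=L_v(\mu)$ for almost every $v<s$. By (2.2) again, $Q_\kappa-Q_\mu$ is constant on $(0,s)$. After translating $\nu$, we may assume that $\kappa=\mu$ on $(-\infty,Q_\mu(s))$.

Let $x_0$ be the supremum of the $x$ for which $\kappa=\mu$ on $(-\infty,x)$. If $x_0$ is at least the right endpoint of the support of $\mu$, then $\kappa=\mu$, and $\nu$ has variance zero. Otherwise, $x_0$ is interior to that support. At each interior point $x<x_0$, the function $g-g_\mu$ continues analytically with a real value. So $g(x+i0)$ is finite, with imaginary part $-\pi\rho_\mu(x)$, where $\rho_\mu$ is the density of $\mu$.

Case (a): $\mu$ is uniform. Fix such an $x$, and put $g_0=g(x+i0)$. Since $\operatorname{Im}g_0=-\pi/2$, the angle interpretation of $\operatorname{Im}g_\mu$ shows that $\omega_1(x+i\varepsilon)$ approaches $[0,2]$. By (2.6), along a subsequence $\omega_2(x+i\varepsilon)\to\omega_0$, where

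$$
g_\nu(\omega_0)=g_0,\qquad \operatorname{Im}\omega_0=\operatorname{Im}(1/g_0)>0 .
$$

With $u(b)=1/(\omega_0-b)$, this says that $\int|u|^2d\nu=|\int u\,d\nu|^2$. Hence $\nu$ is a point mass.

Case (b): $\mu=\mathrm{MP}_y$. Suppose that $\nu$ is not a point mass. Choose $z_n\to x_0$ in $\mathbb C^+$ with $\operatorname{Im}g(z_n)\to-\pi\rho_\mu(x_0)<0$. Put $g_n=g(z_n)$ and $u_n(b)=1/(\omega(z_n)-b)$. The inequality $BJ(g)<1$ gives

$$
\int\Big|\frac{u_n}{g_n}-1\Big|^2d\nu\le\frac{|1-yg_n|^2}{y|g_n|^2}-1 .
$$

If $|g_n|\to\infty$ along a subsequence, the right side tends to $y-1\le0$. Then $|u_n|\to\infty$ in $\nu$-probability while $\omega(z_n)\to x_0$, which forces $\nu=\delta_{x_0}$. We may therefore assume that $g_n\to g_0$ with $\operatorname{Im}g_0<0$.

The function $\Phi(z,w)=g_\nu(z-R(w))$ is analytic near $(x_0,g_0)$, and $\Phi(x_0,g_0)=g_0$. With $u(b)=1/(x_0-R(g_0)-b)$,

$$
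|\partial_w\Phi(x_0,g_0)|=J(g_0)\Big|\int u^2d\nu\Big|<J(g_0)\int|u|^2d\nu\le1 .
$$

The implicit function theorem gives an analytic solution of $w=\Phi(z,w)$ near $x_0$. By local uniqueness, it coincides with $g$ near $z_n$ for large $n$, and so it continues $g$ across $x_0$. Thus $\kappa$ has a real analytic density near $x_0$. This density equals $\rho_\mu$ to the left of $x_0$, and therefore also slightly to the right. This contradicts the definition of $x_0$. □

**Theorem 5.2.** *Suppose that (A1) and (A3) hold and $p/m\to\theta\in(0,1)$. Put $d=M_{1-\theta}(\mu)>0$. Let $X$ be feasible, with $(f(X)-f_p^*)/m\to0$ in probability. Then, in probability,*

$$
\frac1m\sum_{i=1}^m\big(1-\|X_i\|^2-d\big)^2\to0,\qquad \frac1m\big\|XX^T-X^{\rm pc}(X^{\rm pc})^T\big\|_F^2\to0 .
$$

*In particular, the fraction of ball constraints active at $X$ tends to zero.*

**Proof** By passing to subsequences, we may assume that the convergences in probability in the hypotheses and in Section 4 hold almost surely, and that $\|G\|$ stays bounded. Put $s=1-\theta$ and $D=I-\mathrm{Diag}(XX^T)$. For any limit point $\nu$ of $\mu_{-D}$, (2.3), Lemma 4.1 and Theorem 4.2 give

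$$
V_s(\mu)\ge V_s(\mu\boxplus\nu)+sM_s(\mu\boxplus\nu)^2 .
$$

By Theorem 3.4 and Lemma 5.1, $\nu$ is a point mass and $M_s(\mu\boxplus\nu)=0$. Hence $\nu=\delta_{-d}$. This proves the first limit and the statement on active constraints.

Put $A=G-\bar\lambda I=A_+-A_-$, where $A_\pm$ are the positive and negative parts, and put $Y=XX^T$. Since $\bar\lambda\to d$, the first limit gives $\|A-Y\|_F^2\le f_p^{\rm pc}+o(m)$. Let $P$ be an orthogonal projection of rank $p$ with $PY=Y$, and let $P_0$ project onto $v_{m-p+1},\dots,v_m$. As $\operatorname{tr}(A_-Y)\ge0$,

$$
\|A-Y\|_F^2\ge\|A_-\|_F^2+\operatorname{tr}\big((I-P)A_+^2\big)+\|PA_+-Y\|_F^2 .
$$

Also, $f_p^{\rm pc}=\|A_-\|_F^2+\operatorname{tr}((I-P_0)A_+^2)$. Therefore

$$
\operatorname{tr}\big((P_0-P)A_+^2\big)+\|PA_+-Y\|_F^2\le o(m). \tag{5.22}
$$

Let $a_j=\lambda_j(A_+)$ and $e_j=|v_j^T(P_0-P)v_j|\le1$. Since $\operatorname{tr}(P_0-P)=0$,

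$$
\operatorname{tr}\big((P_0-P)A_+^2\big)=\sum_j|a_j^2-a_{m-p}^2|\,e_j,\qquad \|P_0-P\|_F^2=\sum_je_j .
$$

Thus both terms in (5.22) are nonnegative and $o(m)$. Now $a_{m-p}\to Q_\mu(s)-d>0$, and $\mu$ has no atoms. So the limiting fraction of indices with $|a_j^2-a_{m-p}^2|\le\delta$ tends to zero with $\delta$. It follows that $\|P_0-P\|_F^2=o(m)$, and hence $\|Y-P_0A_+\|_F^2=o(m)$. Finally, $P_0A_+=X^{\rm pc}(X^{\rm pc})^T$. □

## 6 Applications

### 6.1 Three random ensembles

**The `randcorr` matrices.** This generator [9] draws $m$ independent uniform numbers on $[0,1]$ and scales them to have sum $m$. It conjugates the resulting diagonal matrix by a Haar orthogonal matrix, and then applies at most $m-1$ plane rotations to obtain a unit diagonal. Thus (A1) holds with $\mu$ uniform on $[0,2]$. If $p/m\to\theta\in(0,1)$, Theorems 4.2 and 5.2 give, in probability,

$$
\frac{f_p^*}{m}\to\frac{(1-\theta)^3}{3},\qquad \frac1m\sum_i\big(\|X_i\|^2-\theta\big)^2\to0
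$$

for any choice of global minimizers $X$.

**Weighted sample correlation matrices.** Let $Z\in\mathbb R^{m\times N}$ have independent standard Gaussian entries, with $m/N\to y\in(0,\infty)$. Let $t_1,\dots,t_N\ge0$ be deterministic, uniformly bounded weights with average one, whose empirical law tends to $H$. Put

$$
S=N^{-1}Z\,\mathrm{diag}(t_1,\dots,t_N)Z^T,\qquad G=\mathrm{Diag}(S)^{-1/2}S\,\mathrm{Diag}(S)^{-1/2}.
$$

The matrix $S$ is orthogonally invariant, its norm is bounded with probability tending to one, and $\max_i|S_{ii}-1|\to0$ in probability. By the Marchenko–Pastur theorem [15], (A1) holds with $O=I$ and

$$
R(w)=\int\frac{t\,H(dt)}{1-ytw}=1+\int\frac{w}{1-ytw}\,yt^2H(dt).
$$

Hence $\mu\in\mathcal P$, and Theorem 4.2 applies for every $y$ and $H$. Theorem 5.2 applies for equal weights and $y\le1$.

**Uniformly distributed correlation matrices.** With equal weights and $N\ge m$, the preceding $G$ has density proportional to $(\det G)^{(N-m-1)/2}$ [17, Section 5.1]. So $N=m+1$ gives the uniform distribution on correlation matrices, and both theorems apply with $\mu=\mathrm{MP}_1$. Under the substitution $x=2-2\cos\vartheta$, this law becomes $\pi^{-1}(1+\cos\vartheta)\,d\vartheta$. Integration gives

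$$
\frac{f_p^*}{m}\to\frac1\pi\left(2\vartheta-\sin2\vartheta-\frac43\sin^3\vartheta-\frac{(\vartheta-\sin\vartheta\cos\vartheta)^2}{\vartheta+\sin\vartheta}\right),
$$

where $\vartheta\in(0,\pi)$ solves $\vartheta+\sin\vartheta=\pi(1-\theta)$.

### 6.2 Comparison with reported values

Table 1 compares the first formula with the FilterASM results for E1 in [20, Tables 1–3]. Following the text of [20], we take the matrix order to be $1000$; the table headings there interchange $m$ and $p$. We read the column labelled $f$ as the unsquared residual norm, which is consistent with $\|G-I\|_F\approx\sqrt{1000/3}\approx18.26$.

| $p$ | 5 | 10 | 50 | 100 | 250 | 500 |
|---|---|---|---|---|---|---|
| Reported in [20] | 18.25 | 17.90 | 17.02 | 14.94 | 12.02 | 6.50 |
| $\sqrt{m(1-p/m)^3/3}$ | 18.12 | 17.98 | 16.91 | 15.59 | 11.86 | 6.45 |

Table 1. Reported residual norms and the asymptotic global minimum, $m=1000$

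Each reported value averages two random instances. Five agree with the formula within $1.5\%$, and the sixth within $5\%$. The comparison is illustrative and does not certify the individual runs.

### 6.3 Failure in the presence of negative jumps

Lastly, we show that the sign condition in Definition 2.1 cannot be dropped.

**Proposition 6.1.** *Let $\sigma$ be a finite positive measure on $[-\frac14,\frac14]$ with $\sigma_-:=\sigma([-\frac14,0))>0$. Let $\mu_t$ be the law (2.5) with $a=1$ and measure $t\sigma$. For every $\varepsilon>0$ there are $t>0$, $\theta\in(0,1)$ and an ensemble satisfying (A1) with $\mu=\mu_t$ such that*

$$
\limsup_{m\to\infty}\ f_p^*/f_p^{\rm pc}\le\varepsilon\quad\text{whenever }p/m\to\theta .
$$

**Proof** We first claim that every correlation matrix with spectrum in $[\frac12,2]$ satisfies

$$
f_p^*\le64\,(1-p/m)^2\,\|G-I\|_F^2. \tag{6.23}
$$

Take an index set $\mathcal J$ of size $p$, with complement $\mathcal J'$, and put $X=G_{:,\mathcal J}G_{\mathcal J\mathcal J}^{-1/2}$. Then $G-XX^T$ vanishes outside $\mathcal J'\times\mathcal J'$. On that block it equals $E^{-1}$, where $E=(G^{-1})_{\mathcal J'\mathcal J'}$. So $X$ is feasible, and its active set is $\mathcal J$.

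With $\Delta=\mathrm{Diag}(E)$, both $\|E^{-1}\|$ and $\|\Delta^{-1}\|$ are at most $2$. Hence

$$
f(X)=\|\mathrm{off}(E^{-1})\|_F^2\le\|E^{-1}(\Delta-E)\Delta^{-1}\|_F^2\le16\|\mathrm{off}(E)\|_F^2 .
$$

The average of $\|\mathrm{off}(E)\|_F^2$ over all $\mathcal J$ is at most

$$
(1-p/m)^2\|G^{-1}-I\|_F^2\le4(1-p/m)^2\|G-I\|_F^2,
$$

which proves (6.23).

For small $t$, the law $\mu_t$ is supported in $[\frac12,2]$ by Section 2.3. Take the eigenvalues $m\int_{(j-1)/m}^{j/m}Q_{\mu_t}$, which sum to $m$. Apply a Haar conjugation and the plane rotations of [9]. The resulting correlation matrices satisfy (A1). With $s=1-\theta$, we have $\|G-I\|_F^2/m\to t\sigma(\mathbb R)$ and $f_p^{\rm pc}/m\to V_s(\mu_t)$.

By the moment–cumulant formula,

$$
\int(x-1)^{j+2}\mu_t(dx)=t\int\tau^j\sigma(d\tau)+\mathcal O(t^2),\qquad j\ge0 .
$$

So $t^{-1}(x-1)^2\mu_t(dx)$ converges weakly to $\sigma$, in the variable $x-1$, as $t\to0$. For fixed $s$, both $Q_{\mu_t}(s)$ and $M_s(\mu_t)$ tend to $1$. Restricting the integral defining $V_s$ to $x<1-\delta$ and letting $\delta\to0$, we obtain $\liminf_{t\to0}V_s(\mu_t)/t\ge\sigma_-$. For each $s$ and all sufficiently small $t$, (6.23) therefore gives

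$$
\limsup_{m\to\infty}\ f_p^*/f_p^{\rm pc}\le128\,s^2\sigma(\mathbb R)/\sigma_- .
$$

Choose $s$ small first, and then $t$. □

## 6 Conclusion

We determined the global minimum of NCF up to $o(m)$, for all numbers of factors, on three standard random ensembles. One eigendecomposition gives a feasible point that attains it to this accuracy. Under (A1) and (A3), with proportionally many factors, all near-minimizers have asymptotically the same fit and a vanishing fraction of active constraints. In this regime the `randcorr` test problem has a known leading-order optimal value against which solvers can be checked, but few constraints are active at its solutions. The results rest on a comparison inequality for free convolution, and the formula for the minimum can fail for spectral laws with negative jumps. We have not obtained a rate for the $o(m)$ term, nor excluded nonglobal local minimizers.
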